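# Bernstein Models for Formal Uncertainty Propagation over Any Prescribed Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Amorese and Lahijanian proposed certifying the event probabilities of a learned ODE by a Taylor expansion in time, whose coefficients are exact integrals for Bernstein polynomial models. Contrary to their convergence theorem, this expansion can diverge. We show that the failure can be removed by the choice of model. Every smooth vector field can be approximated, in any $C^\ell$ norm on a compact set, by a Bernstein model tuned to a prescribed horizon $\tau$. For this model, one expansion of order $k=O(\tau\log\tau)$ encloses the probability of every event, however rare, with small relative error. The model degree $d$ satisfies $kd=O(e^{c\tau})$ for any $c>2\Lambda$, where $\Lambda$ is the largest modulus of a Lyapunov exponent in the set. The constant 2 cannot be lowered in general. When the invariant dynamics in the set consist of attracting hyperbolic equilibria or cycles in its interior, the order is optimal up to a constant factor for all sufficiently accurate models, and the optimal exponent tends to exactly $2e\Lambda/\pi$ as the approximation error tends to zero.

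## 1 Introduction

A learned ordinary differential equation (ODE) is rarely started from a known state. Its predictions are therefore probabilities, and safety applications need guaranteed bounds on them. Amorese and Lahijanian [1] asked whether the freedom in choosing the model can make such bounds easier to obtain. This paper takes up the quantitative form of their question: *how far ahead can a well-chosen model be certified, and how large must that model be?*

The method of [1] makes the initial distribution uniform on a cube, so that each probability becomes the volume of a transported region. That volume is expanded in time. For a polynomial model of degree $d$ in $n$ states, an expansion of order $k$ has exactly computable coefficients and uses $O((kd)^n)$ memory. Theorem 2 of [1] asserts that the series converges at all times, and the convergence guarantees of that paper rest on it. The assertion is false, as Section 3.3 shows. The finite-order remainder bound remains sound, but it was not known whether any accurate model makes it small at long horizons.

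Other formal methods treat the dynamics as fixed. They include moment relaxations [2], reachability with discretized distributions [3], and physics-informed approximation with error bounds [4]. Changes of the time variable, which go back to Poincaré [5] and have recently been combined with Padé approximation [6], also keep the model and modify the series. On the learning side, Kelly et al. [7] penalize high time derivatives of trajectories to obtain neural ODEs that are cheaper to integrate. Their aim is close to ours, but they do not address probability certificates.

Our construction averages the initial density along the flow and then makes the average uniform again by a change of coordinates close to the identity. Averaging over a group to gain regularity is due to Gårding and Nelson [8, 9], and the change of coordinates is the Knothe–Rosenblatt map [10]. The degree of the resulting model depends on how long the average runs. The best choices come from two classical objects, the perfect B-spline [11] and the Butterworth filter [12].

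Let $\Lambda$ be the largest modulus of a Lyapunov exponent on the compact set where the model must be accurate. Our contributions are:

i. for every smooth system, accurate Bernstein models whose Taylor certificates have small relative error for all events at horizon $\tau$, with $k=O(\tau\log\tau)$ and $kd=O(e^{c\tau})$ for any $c>2\Lambda$ (Theorem 6);

ii. a proof that order $\tau\log\tau$ is necessary for every sufficiently accurate smooth model, if the system has an attracting hyperbolic orbit or a dissipative trapping region (Theorem 8);

iii. the exact growth exponent $2e\Lambda/\pi$ of $kd$ when attracting hyperbolic orbits are the only invariant dynamics in the set (Corollary 12); and

iv. a class of scalar systems whose exponent is exactly $2\Lambda$ (Theorem 11).

### 1.1 Notation

Write $\mathbb U^n=(0,1)^n$ and $Q=[0,1]^n$. The set $Q_\delta\subset\mathbb C^n$ consists of the points within $\delta$ of $Q$ in the maximum norm. Matrix norms are induced by that norm. The norms $\|\cdot\|_p$ are taken over $Q$, or over $\mathbb R$ for functions of time. Polynomial degrees are counted in each variable separately, and $\hat b(\xi)=\int e^{-i\xi s}b(s)\,ds$. Constants $C$ may change from line to line and never depend on $\tau$, $k$ or $d$.

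## 2 Problem Formulation

We use the coordinates of [1], in which each state has been passed through the distribution function of its initial marginal. The system is $\dot u=f(u)$, where $f$ is $C^\infty$ on $\mathbb U^n$ and $u(0)$ is uniform. The field $f$ may be the true system or an estimate from data. Accuracy is required on a compact set $B\subset\mathbb U^n$.

**Definition 1 (Model).** A *model* is a smooth field $g$ on $Q$ with $g_i(u)=0$ whenever $u_i\in\{0,1\}$. It is a *Bernstein model of degree $d$* if its components are polynomials of degree at most $d$.

The flow $\phi_t$ of a model preserves $Q$. Put
$$J_t=\det D\phi_t,\qquad U_tw=(w\circ\phi_t)J_t,\qquad \mathcal Lw=\nabla\cdot(wg),\qquad \Gamma_k=\mathcal L^k1 .$$
The operators $U_t$ form a group of isometries of $L^1(Q)$, and Liouville's formula gives
$$\partial_t^kU_tw=U_t\mathcal L^kw=\mathcal L^kU_tw. \tag{1}$$
The state density is $\rho_t=U_{-t}1$, and a measurable set $R\subset Q$ has probability $P_R(t)=\int_R\rho_t$. The *certificate of order $k\ge1$* consists of the Taylor polynomial of [1] and its remainder bound over the cube:
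$$\tilde P_R^k(\tau)=\sum_{j<k}\frac{(-\tau)^j}{j!}\int_R\Gamma_j,\qquad E_k(g,\tau)=\frac{\tau^k}{k!}\|\Gamma_k\|_\infty .$$

**Problem 1.** Given $f$, $B$, an integer $\ell\ge1$, an accuracy $\eta>0$ and a horizon $\tau$, find a Bernstein model $g$ of degree $d$ and an order $k$ such that
$$\|g-f\|_{C^\ell(B)}\le\eta,\qquad E_k(g,\tau)\le1, \tag{2}$$
with the order $k$ and the size $kd$ as small as possible.

The threshold 1 in (2) is deliberately weak. Our lower bounds hold even at this threshold, while our construction makes $E_k$ exponentially small in $k$. Let $S(\tau,\eta)$ be the least size, and define the *size exponent*
$$\alpha(f,B)=\lim_{\eta\to0}\ \limsup_{\tau\to\infty}\frac{\log S(\tau,\eta)}{\tau}.$$
All our bounds on $\alpha$ hold for every $\ell\ge1$, and also with $\liminf$ in place of $\limsup$.

**Definition 2 (Growth Rates).** Let $\operatorname{Inv}B$ be the union of the full orbits of $f$ contained in $B$. Define
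$$\Lambda_\pm(f,B)=\inf_{t>0}\frac1t\log\max\Big\{1,\ \sup_{\operatorname{Inv}B}\|D\phi^f_{\pm t}\|\Big\},\qquad \Lambda=\max\{\Lambda_+,\Lambda_-\}.$$

By subadditivity the infimum is also the limit as $t\to\infty$. By [13], $\Lambda_+$ is the larger of zero and the greatest Lyapunov exponent of an ergodic invariant measure in $B$. The same holds for $\Lambda_-$ with time reversed. For models we also use the definition with $B=Q$.

**Definition 3 (Attraction).** An *attracting orbit of rate $\lambda$* is a hyperbolic attracting equilibrium or periodic orbit whose most negative Lyapunov exponent is $-\lambda$. A *dissipative region of rate $\kappa>0$* is a smoothly bounded compact domain $V$ such that $f$ points strictly inward on $\partial V$ and $\nabla\cdot(\mu f)\le-\kappa\mu$ on $V$ for some smooth $\mu>0$.

## 3 Uncertainty Propagation

This section records what a certificate guarantees and explains why the model must depend on the horizon.

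### 3.1 Soundness of the Certificate

**Lemma 1.** *For every model and every measurable $R$,*
$$|P_R^{(j)}(t)|\le\|\Gamma_j\|_\infty P_R(t), \tag{3}$$
$$|P_R(\tau)-\tilde P^k_R(\tau)|\le E_k(g,\tau)\min\{1,\ e^{\tau\|\Gamma_1\|_\infty}P_R(\tau)\}. \tag{4}$$

*Proof.* By (1), $\partial_t^j\rho_t=(-1)^j(\Gamma_j\circ\phi_{-t})\rho_t$, which gives (3). The case $j=1$ yields $P_R(t)\le e^{\tau\|\Gamma_1\|_\infty}P_R(\tau)$ on $[0,\tau]$, and also $P_R\le1$. Taylor's theorem and the case $j=k$ now give (4). ∎

### 3.2 Resolving an Attractor

Near an attractor, probability collects in an exponentially thin set. A polynomial needs high degree to place mass there.

**Lemma 2.** *Suppose $f$ has (a) an attracting orbit of rate $\lambda$ in the interior of $B$, or (b) a dissipative region of rate $\kappa$ in $B$. For each $\varepsilon>0$ there are a compact set $V\subset B$ of positive volume and constants $\eta_0,C>0$ with the following property. For every model with $\|g-f\|_{C^1(B)}\le\eta_0$, the set $V$ is forward invariant, and every polynomial $p$ of degree at most $m$, where $m\ge1$, satisfies for $t\ge0$*
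$$\int_{\phi_tV}|p|\le C\|p\|_1\cdot\begin{cases}m\,e^{-(\lambda-\varepsilon)t}&\text{in case (a)},\\ m^ne^{-(\kappa-\varepsilon)t}&\text{in case (b)}.\end{cases} \tag{5}$$

*Proof.* Substitute $u_i=(1-\cos\theta_i)/2$ in $p$ and multiply by $\prod_i\sin\theta_i$. The result is a trigonometric polynomial of degree at most $m+1$ and $L^1$ norm $4^n\|p\|_1$. The sines are bounded away from zero over $B$. The Bernstein and Nikolskii inequalities [14] therefore give
$$\int_B|\nabla p|\le Cm\|p\|_1,\qquad \sup_B|p|\le Cm^n\|p\|_1. \tag{6}$$

In case (b), let $V$ be the dissipative region. For small $\eta_0$, the field $g$ points inward and $\nabla\cdot(\mu g)\le-(\kappa-\varepsilon)\mu$ on $V$. Hence $\operatorname{Vol}(\phi_tV)\le Ce^{-(\kappa-\varepsilon)t}$, and (6) gives (5).

In case (a), choose a local diffeomorphism $\Phi$ that pulls $f$ back to $Ay+O(|y|^2)$ for an equilibrium, or to $(1,Ay)+O(|y|^2)$ for a cycle. In the second case these are Floquet coordinates, periodic in the first variable. Choose a Euclidean norm on the $y$-space in which $A$ is strictly dissipative. Let $\mathcal N_r$ be the convex set $\{|y|\le r\}$, respectively $\mathbb R\times\{|y|\le r\}$.

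Take $r$ small and then $\eta_0$ small. Then $\Phi(\mathcal N_{2r})\subset B$, and $\mathcal N_r$ is forward invariant for the pull-back of $g$. The Jacobian of that pull-back on $\mathcal N_r$ is as close as we wish to $A_0=A$, respectively $A_0=\operatorname{diag}(0,A)$. Set $V=\Phi(\mathcal N_r)$.

Write $\mathbb R^n=X\oplus Y$, where $X$ is the spectral subspace of $A_0$ for real part $-\lambda$ and $Y$ is the complementary one. We may assume $\varepsilon$ is small. In suitable Euclidean norms, $e^{-tA_0}$ then expands $X$ at rate at least $\lambda-\varepsilon/2$ and $Y$ at rate at most $\lambda-2\varepsilon$. Any equation $\dot v=M(t)v$ with $M(t)$ close to $-A_0$ thus preserves the cone $|v_Y|\le|v_X|$, and inside it $|v_X|$ grows at rate at least $\lambda-\varepsilon$.

Fix a direction in $X$. Take two points in the time-$t$ image of $\mathcal N_r$ that lie on a line with this direction. Their backward trajectories stay in $\mathcal N_r$ for time $t$, so by convexity their difference solves an equation of the above form. Its $X$-component stays bounded. The two points are therefore within $Ce^{-(\lambda-\varepsilon)t}$ of each other.

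On each such line, the supremum of $|p\circ\Phi|$ in $\mathcal N_r$ is at most $C$ times the integral of $|p\circ\Phi|+|\nabla(p\circ\Phi)|$ over the chord of $\mathcal N_{2r}$. Integrate over the lines, using one period in the case of a cycle. This gives
$$\int_{\phi_tV}|p|\le Ce^{-(\lambda-\varepsilon)t}\int_B(|p|+|\nabla p|),$$
and (6) completes the proof. ∎

### 3.3 Divergence for a Fixed Model

For $g(u)=u(1-u)$ and $R=[0,\frac12]$, one finds $P_R(t)=1/(1+e^t)$. Its Taylor series has radius $\pi$, although $g$ is entire. This contradicts [1, Theorem 2], whose proof iterates Cauchy's estimate without shrinking the domain. The same failure accompanies every attracting orbit.

**Proposition 3.** *If a Bernstein model $g$ has an attracting orbit of rate $\lambda$ in $\mathbb U^n$, then $\sup_kE_k(g,\tau)=\infty$ for all $\tau>\pi/(2\lambda)$.*

*Proof.* Suppose the supremum is finite, and fix $\sigma<\tau$. The series $\rho_z=\sum_j(-z)^j\Gamma_j/j!$ converges uniformly on $Q$ for $|z|<\tau$. By (3) and Taylor's theorem it equals the density for real $z$. The formula $\rho_{t+z}=U_{-t}\rho_z$ then extends $\rho$ to a bounded holomorphic $L^1$-valued function on $|\operatorname{Im}t|<\sigma$.

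The map $\zeta=\tanh(\pi t/4\sigma)$ takes this strip onto the unit disk. Thus $\rho_t=\sum_jq_j\zeta^j$, where the $q_j$ are bounded in $L^1$ and $q_j\in\operatorname{span}(\Gamma_0,\dots,\Gamma_j)$. Note that $\Gamma_j$ has degree at most $jd$, and that $1-\zeta\ge e^{-\pi t/2\sigma}$ for $t\ge0$. So, as $t\to\infty$, $\rho_t$ is within $o(1)$ in $L^1$ of a polynomial of degree $O(te^{\pi t/2\sigma})$.

Apply Lemma 2 with $f=g$. Since $\int_{\phi_tV}\rho_t=\operatorname{Vol}V$, we obtain $\lambda-\varepsilon\le\pi/2\sigma$. Let $\varepsilon\to0$ and $\sigma\to\tau$. ∎

This argument uses Poincaré's map [5], and it parallels the bounds on Lyapunov exponents by time analyticity in [15]. It shows that raising the order with a fixed model is not a convergent procedure.

## 4 Choosing the Model

We first fix a base model that does not depend on the horizon. We then design an averaging kernel and use it to tune the base model.

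### 4.1 The Base Model

The boundary condition must be imposed without creating faster dynamics outside $B$.

**Lemma 4.** *For every $\eta>0$ and $a_\pm>\Lambda_\pm(f,B)$, there is a Bernstein model $h$ with $\|h-f\|_{C^\ell(B)}\le\eta$ and $\Lambda_\pm(h,Q)<a_\pm$.*

*Proof.* For fixed $t$, the expression in Definition 2 is continuous under decreasing intersections of compact sets. When $B=Q$ it is also continuous in the model in the $C^1$ norm. Its infimum is therefore upper semicontinuous in both senses.

Choose a compact neighborhood $B'\subset\mathbb U^n$ of $B$ with $\Lambda_\pm(f,B')<a_\pm$. Choose a smooth $\chi$ supported in $B'$, with $0\le\chi\le1$ and $\chi=1$ near $B$. We claim that $\Lambda_+(\chi f,Q)\le\Lambda_+(f,B')$. Let $\nu$ be an ergodic measure of $\chi f$.

Suppose $\nu$ is carried by an equilibrium $u$. If $\chi(u)=0$, then $\nabla\chi(u)=0$ and the linearization vanishes. Otherwise $f(u)=0$ and the linearization is $\chi(u)Df(u)$. The claimed bound holds in both cases.

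If $\nu$ is not carried by an equilibrium, then $\int\chi\,d\nu>0$. For almost every $u$ the trajectory is $\phi^f_{s(t)}(u)$, where $0\le s'(t)\le1$ and, by Birkhoff's theorem, $s(t)\to\pm\infty$ as $t\to\pm\infty$. Hence $u\in\operatorname{Inv}B'$. On the quotient by the flow direction, the derivative of the flow agrees with $D\phi^f_{s(t)}$, so its exponent there is at most $\Lambda_+(f,B')$. Along the flow direction the exponent is at most zero, because $\chi f$ is bounded. The top exponent of a block triangular cocycle is the maximum of those of its diagonal blocks [16]. This proves the claim.

Time reversal gives the same bound for $\Lambda_-$. Finally, approximate each $\chi f_i/(u_i(1-u_i))$ by a polynomial in $C^\ell(Q)$, multiply by $u_i(1-u_i)$, and use upper semicontinuity. ∎

### 4.2 The Averaging Kernel

**Lemma 5.** *Suppose that $t_-=t_+>2$, or that $t_->2e/\pi$ and $t_+$ is sufficiently large in terms of $t_-$. For all $L,\varepsilon>0$ there is $C$ such that, whenever $\tau\ge2$ and $k\ge C\tau\log\tau$, some smooth real function $K$ satisfies:*

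- *(K1) $K$ is supported in $[-t_-\tau,\ t_+\tau]$;*
- *(K2) $\int K=1$ and $\int|K(s)|\,|s|\,e^{L|s|}\,ds\le\varepsilon$;*
- *(K3) $\tau^k\|K^{(k)}\|_\infty/k!\le e^{-k/C}$.*

*Proof.* **Filters.** We first find $\omega<1/e$ and, for all large $k$, real integrable functions $b_k$ with
$$|\hat b_k(\xi)|\le\min\{1,(\omega k/|\xi|)^k\},\qquad \hat b_k\to1\ \text{pointwise}. \tag{7}$$

In the symmetric case fix $t_0\in(2,t_+)$ and put $x_j=t_0\cos(j\pi/k)$ for $0\le j\le k$. Let $b_k$ be the density of $Z=\sum_j\theta_jx_j$, where $\theta$ is uniform on the probability simplex. It is supported in $[-t_0,t_0]$. Since $Z$ has mean zero and variance at most $t_0^2/(k+2)$, we have $\hat b_k\to1$.

The Hermite–Genocchi formula expresses $\mathbb E\,F^{(k)}(Z)/k!$ as the divided difference $\sum_jc_jF(x_j)$. The $c_j$ alternate in sign. Taking for $F$ the Chebyshev polynomial of $[-t_0,t_0]$ shows that $\sum_j|c_j|=2^{k-1}t_0^{-k}$. Taking $F(s)=e^{-i\xi s}$ then gives $|\xi|^k|\hat b_k(\xi)|\le k!(2/t_0)^k$. Thus (7) holds for any $\omega\in(2/(et_0),1/e)$.

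In the asymmetric case fix $t_0\in(2e/\pi,t_-)$ and put $\omega=2/(\pi t_0)<1/e$. Consider the Butterworth transfer function
$$H_k(z)=\prod_{j=1}^k(1-z/p_j)^{-1},\qquad p_j=i\omega k\,e^{i\pi(2j-1)/(2k)} .$$
Its poles form a conjugation-invariant set in the left half-plane, so its impulse response is real, integrable and supported in $[0,\infty)$. Moreover $|H_k(i\xi)|^2=(1+(\xi/\omega k)^{2k})^{-1}$. For fixed $z$,
$$\log H_k(z)=-\frac{z}{\omega k\sin(\pi/2k)}+O(1/k)\longrightarrow-t_0z.$$
Hence $\hat b_k(\xi)=e^{i\xi t_0}H_k(i\xi)$ satisfies (7), and $b_k$ is supported in $[-t_0,\infty)$.

**Windows.** Let $W_k=b_k*\beta$, where $\beta$ is a fixed smooth bump with sufficiently small support and $\beta(0)=1$. Fourier inversion, (7) and dominated convergence give
$$\|W_k^{(j)}\|_\infty\le C(\omega k)^j\quad(0\le j\le k),\qquad W_k\to W_\infty\ \text{uniformly}, \tag{8}$$
where $W_\infty$ is smooth and compactly supported, and $W_\infty(0)=1$.

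In the asymmetric case, multiply $W_k(s)$ by $W_k^{\rm sym}(s/M)$, where $W_k^{\rm sym}$ is a symmetric window supported in $[-3,3]$. By Leibniz's rule, (8) persists with $\omega$ replaced by $\omega+1/(eM)$. This is below $1/e$ for large $M$, and any $t_+\ge3M$ is then allowed. In both cases $W_k$ is supported in $[-t_-,t_+]$.

**Localization.** Define $K_0$ by $\hat K_0(\xi)=e^{1-\cosh\xi}$. Then $\int K_0=1$, and shifting the inversion contour to $\operatorname{Im}\xi=\pm1$ gives $|K_0(s)|\le Ce^{-|s|}$. For $j\le k$ and $|\xi|\ge C\log k$ we have $|\xi|^j\le e^{k|\xi|}\le e^{(\cosh\xi)/2}$. Consequently
$$\|K_0^{(j)}\|_\infty\le C(C\log k)^j\qquad(0\le j\le k). \tag{9}$$

Set $K(s)=I^{-1}W_k(s/\tau)\,NK_0(Ns)$, where $I$ normalizes the integral to one. Property (K1) is clear. Uniformly in $\tau\ge2$,
$$|I-1|\le C/N+C\|W_k-W_\infty\|_\infty .$$
So $I\ge\frac12$ for large $N$ and $k$. If also $N\ge2L$, the weighted integral in (K2) is at most $C/N$. Fix $N$ so that (K2) holds.

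Finally, (8), (9), Leibniz's rule and $k!\ge(k/e)^k$ give
$$\frac{\tau^k}{k!}\|K^{(k)}\|_\infty\le C\Big(e\omega+\frac{C\tau\log k}{k}\Big)^k .$$
Since $e\omega<1$, this implies (K3) once $k/(\tau\log\tau)$ exceeds a large constant. ∎

### 4.3 Tuning the Model to the Horizon

**Algorithm 1 (Horizon Tuning).** *Input:* base model $h$, horizon $\tau$, order $k$, degree $d$.

1. With $K$ from Lemma 5 and $J_s$ the flow Jacobian of $h$, form $w=\int K(s)J_s\,ds$.
2. Form the triangular map $\Psi:Q\to Q$ with $\det D\Psi=w$.
3. Set $g^\circ=(D\Psi\,h)\circ\Psi^{-1}$.
4. Return the degree-$d$ interpolant $g$ of $g^\circ$ on the grid $\{(1+\cos(j\pi/d))/2:0\le j\le d\}^n$.

**Theorem 6.** *Let $f$ be smooth on $\mathbb U^n$, let $B\subset\mathbb U^n$ be compact, and fix $\ell\ge1$ and $\eta>0$. Let $c>2\Lambda(f,B)$. If $\Lambda_+(f,B)=0$, it suffices that $c>\frac{2e}{\pi}\Lambda(f,B)$. Then there is $C$ such that, for all $\tau\ge2$ and $k\ge C\tau\log\tau$, some Bernstein model $g$ of degree $d\le Cke^{c\tau}$ satisfies*
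$$\|g-f\|_{C^\ell(B)}\le\eta,\qquad E_k(g,\tau)\le e^{-k/C}.$$
*Its probabilities obey $|P_R(\tau)-\tilde P_R^k(\tau)|\le e^{-k/C}P_R(\tau)$ for every measurable $R\subset Q$.*

*Proof.* The hypothesis lets us choose $t_\pm$ as in Lemma 5 with $t_\pm\Lambda_\pm<c$. Choose $a_\pm>\Lambda_\pm$ with $c':=\max_\pm a_\pm t_\pm<c$. Take $h$ from Lemma 4 with accuracy $\eta/2$. Below, $\phi_s$, $J_s$, $U_s$ and $\mathcal L$ refer to $h$.

**Complex extension.** Choose $s_0$ with $\|D\phi_{\pm s_0}\|<e^{a_\pm s_0}$ on $Q$. For some $\delta_0\le1$, these inequalities persist on $Q_{\delta_0}$, and all $\phi_s$ with $|s|\le s_0$ map $Q_{\delta_0}$ holomorphically into $Q_1$. Since $Q$ is invariant, $\phi_{\pm s_0}$ maps $Q_r$ into $Q_{r\exp(a_\pm s_0)}$ for $r\le\delta_0$. Put
$$\delta=\delta_0e^{-c'\tau}.$$
By iteration, $\phi_s$ maps $Q_\delta$ holomorphically into $Q_1$ for all $s\in[-t_-\tau,t_+\tau]$. The variational equations and the formula $J_s=\exp\int_0^s(\nabla\cdot h)\circ\phi_r\,dr$ give, for these $s$,
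$$\|J_s-1\|_{C^{\ell+1}(Q_\delta)}\le L|s|e^{L|s|}, \tag{10}$$
where $L$ depends only on $h$ and $\ell$.

**Averaging.** Apply Lemma 5 with this $L$ and a small $\varepsilon$, and call its constant $C_0$. By (K1), (K2) and (10), $w$ is holomorphic on $Q_\delta$, with
$$\int_Qw=1,\qquad\|w-1\|_{C^{\ell+1}(Q_\delta)}\le L\varepsilon .$$
Integration by parts and (1) give $\mathcal L^kw=(-1)^k\int K^{(k)}(s)J_s\,ds$. By (K1), (K3) and (10),
$$\frac{\tau^k}{k!}\|\mathcal L^kw\|_\infty\le e^{C\tau-k/C_0}. \tag{11}$$

**Change of coordinates.** Let $w_i$ be the integral of $w$ over $u_{i+1},\dots,u_n\in[0,1]$, so that $w_0=1$ and $w_n=w$. Define
$$\Psi_i(u)=\frac{\int_0^{u_i}w_i(u_1,\dots,u_{i-1},v)\,dv}{w_{i-1}(u_1,\dots,u_{i-1})}.$$
For small $\varepsilon$ this is a diffeomorphism of $Q$ that preserves every face, and $\det D\Psi=w$. It is holomorphic on $Q_\delta$, with $\|\Psi-\mathrm{id}\|_{C^{\ell+1}(Q_\delta)}=O(\varepsilon)$. The implied constant depends only on $h$ and $\ell$.

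In particular we may assume that $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz on the convex set $Q_\delta$, so $\Psi$ is injective there. If $x\in Q$ and $|z-\Psi(x)|\le\delta/2$, the map $y\mapsto z-\Psi(y)+y$ is a contraction of the closed $\delta$-ball about $x$. Hence $\Psi^{-1}$ extends holomorphically to $Q_{\delta/2}$.

It follows that $g^\circ$ is a model, holomorphic and bounded by $C$ on $Q_{\delta/2}$, with $\|g^\circ-h\|_{C^\ell(Q)}=O(\varepsilon)$. Fix $\varepsilon$ so that this distance is at most $\eta/4$ and $w\ge\frac12$ on $Q$. The flow of $g^\circ$ is $\Psi\circ\phi_t\circ\Psi^{-1}$, so its Jacobian satisfies
$$J_t^{g^\circ}\circ\Psi=U_tw/w. \tag{12}$$
Differentiating $k$ times at $t=0$ gives $\Gamma_k[g^\circ]\circ\Psi=\mathcal L^kw/w$. By (11), $E_k(g^\circ,\tau)\le2e^{C\tau-k/C_0}$.

**Interpolation.** The grid includes the endpoints $0$ and $1$, so the interpolant $g$ inherits the boundary condition. For $\sigma\le1$, the product of ellipses
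$$\mathcal E_\sigma=\{(1+\cos\theta)/2:|\operatorname{Im}\theta|\le\sigma\}^n$$
satisfies $Q_{\sigma^2/4}\subset\mathcal E_\sigma\subset Q_\sigma$. The Chebyshev coefficient of $g^\circ$ with multi-index $m$ is therefore at most $Ce^{-\delta|m|_1/2}$. The corresponding basis polynomial is at most $e^{\delta|m|_1/4}$ on $\mathcal E_{\delta/4}$. Interpolation fixes the basis polynomials of degree at most $d$ and replaces each of the others by one of no larger multi-degree [17]. Summing, with $r=\delta^2/64$,
$$\varepsilon_d:=\sup_{Q_r}|g-g^\circ|\le C\delta^{-n}e^{-\delta d/4}.$$

Take $d=\lceil C_1k\tau/\delta\rceil$ with $C_1$ large. Then $d\le Cke^{c\tau}$ and $\varepsilon_d\le e^{-C_1k\tau/8}$. Cauchy's estimate gives $\|g-g^\circ\|_{C^\ell(Q)}\le\eta/4$, which proves the accuracy claim.

To compare the remainders, write $\mathcal L_vq=\nabla\cdot(qv)$ and
$$\Gamma_k[g]-\Gamma_k[g^\circ]=\sum_{j<k}\mathcal L_g^{\,k-1-j}\mathcal L_{g-g^\circ}\mathcal L_{g^\circ}^{\,j}1 .$$
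Shrink the complex neighborhood by $r/k$ at each application. Each $\mathcal L_v$ then multiplies the supremum by at most $(nk/r)\sup_{Q_r}|v|$. Thus
$$\frac{\tau^k}{k!}\|\Gamma_k[g]-\Gamma_k[g^\circ]\|_\infty\le\varepsilon_d\,(C\tau/r)^k\le e^{-k}$$
for large $C_1$, because $\log(1/r)=O(\tau)$.

We have shown that $E_k(g,\tau)\le2e^{C\tau-k/C_0}+e^{-k}$. Also $\|\Gamma_1[g]\|_\infty\le C$, since $g$ is close to $h$ in $C^1(Q)$. By (4), the relative error is at most $e^{C\tau}E_k(g,\tau)$. Both remaining claims follow once $k/(\tau\log\tau)$ exceeds a large constant. ∎

At a fixed horizon, Theorem 6 reaches relative error $\epsilon$ for all events with $k,d=O(\log(1/\epsilon))$. If all Lyapunov exponents in $B$ vanish, the size is subexponential in the horizon.

**Remark 1.** The distortion caused by tuning does not accumulate in time. By (12), the density of $g^\circ$ at $\Psi(u)$ is within a factor $1+O(\varepsilon)$ of the density of $h$ at $u$, at all times.

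The theorem also supplies a valid replacement for the convergence guarantee in [1, Theorem 6].

**Corollary 7.** *Suppose the flow of $f$ is complete in $\mathbb U^n$. Let smooth estimates $f_j$ converge to $f$ in every $C^\ell$ norm on compact sets. For each $\tau>0$, one can construct from each $f_j$ a Bernstein model $g_j$ and an order $k_j$ such that $g_j\to f$ in the same sense. The upper bounds $\tilde P_R^{k_j}(\tau)+E_{k_j}(g_j,\tau)$ on the model probabilities converge to the probability of $R$ under $f$, uniformly over measurable $R$.*

*Proof.* For $j\ge3$, apply Theorem 6 to $f_j$ with $B=[1/j,1-1/j]^n$, $\ell=j$, $\eta=1/j$ and horizon $\max\{\tau,2\}$. Take $k_j$ so large that $E_{k_j}\le1/j$. Every backward orbit segment of $f$ is compact in $\mathbb U^n$, so the time-$\tau$ densities of $g_j$ converge pointwise to that of $f$. By Scheffé's lemma they converge in $L^1$. Now apply (4). ∎

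## 5 Limits on the Choice of Model

This section proves that the order in Theorem 6 and both of its constants are sharp. Constants in the proofs are uniform over the models considered.

### 5.1 The Expansion Order

The first bound applies to every smooth model, polynomial or not.

**Theorem 8.** *Under either hypothesis of Lemma 2, there are $\eta_0,\tau_0,c>0$ such that the following holds. If a model satisfies $\|g-f\|_{C^1(B)}\le\eta_0$ and $E_k(g,\tau)\le1$ with $\tau\ge\tau_0$, then $k\ge c\,\tau\log\tau$.*

*Proof.* Take $V$ from Lemma 2. By (5) with $p=1$, there is $\gamma>0$ such that $P_V(-t)=\operatorname{Vol}(\phi_tV)\le Ce^{-4\gamma t}$ for $t\ge0$. Forward invariance gives $\operatorname{Vol}V\le P_V(t)\le1$ for $t\ge0$. Therefore
$$G(z)=\int_{\mathbb R}e^{-zt}P_V(t)\,dt$$
is holomorphic and bounded by $C$ on the strip $\gamma\le\operatorname{Re}z\le3\gamma$, and $G(2\gamma)\ge1/C$.

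The hypothesis gives $\|\Gamma_k\|_\infty\le(k/\tau)^k$. Integrating by parts and using (3),
$$|z|^k|G(z)|\le(k/\tau)^kG(\operatorname{Re}z).$$
At $z=2\gamma$ this yields $k\ge2\gamma\tau$. It also yields $|G|\le Ce^{-k}$ on the part of the boundary where $|\operatorname{Im}z|\ge y:=ek/\tau$. Seen from $2\gamma$, that part has harmonic measure
$$\frac4\pi\arctan e^{-\pi y/2\gamma}\ge e^{-\pi y/2\gamma}.$$
Subharmonicity of $\log|G|$ now gives $ke^{-\pi y/2\gamma}\le C$. Hence $k/\tau\ge\frac{2\gamma}{\pi e}\log(k/C)$. Together with $k\ge2\gamma\tau$, this proves the claim. ∎

### 5.2 The Size near an Attractor

A certificate at horizon $\tau$ turns out to constrain time averages of the density up to the later time $2e\tau/\pi$. The next lemma makes this precise. It uses the Poisson integral argument from the theory of quasianalytic classes [18].

**Lemma 9.** *Let $\mathcal F_k$ be the set of $F\in C^k[0,\infty)$ with $|F|\le1$, $|F^{(k)}|\le k!$, and $F^{(j)}(0)=0$ for $j<k$. If $0<t_1<t_2<2e/\pi$, then*
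$$\lim_{k\to\infty}\ \sup_{F\in\mathcal F_k}\Big|\int_{t_1}^{t_2}F\Big|=0.$$

*Proof.* By weak-\* compactness, it suffices to show that any weak-\* limit $F_\infty$ of functions $F_k\in\mathcal F_k$, along a subsequence $k\to\infty$, vanishes almost everywhere on $[0,2e/\pi]$.

Let $G_k$ be the Laplace transform of $F_k$, and put $\Omega=(k!)^{1/k}$. We have $|G_k|\le1$ for $\operatorname{Re}z\ge1$. Integration by parts gives $|G_k(1+iv)|\le(\Omega/|v|)^k$. For $x>0$, the Poisson inequality yields
$$\log|G_k(1+x+iy)|\le-\frac{kx}{\pi}\int_{|v|>\Omega}\frac{\log(|v|/\Omega)}{x^2+(v-y)^2}\,dv .$$
Since $k/\Omega\to e$ and $\int_1^\infty v^{-2}\log v\,dv=1$, the right side tends to $-2ex/\pi$. The Laplace transform of $F_\infty$ thus satisfies $|G_\infty(1+x+iy)|\le e^{-2ex/\pi}$.

The second antiderivative of $F_\infty$ equals $\frac1{2\pi i}\int e^{zt}G_\infty(z)z^{-2}\,dz$, taken along $\operatorname{Re}z=1+x$. Letting $x\to\infty$ shows that it vanishes for $t<2e/\pi$. ∎

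**Theorem 10.** *In case (a) of Lemma 2 let $c<2e\lambda/\pi$, and in case (b) let $c<2e\kappa/(\pi n)$. There are $\eta_0,\tau_0>0$ such that the following holds. If a Bernstein model of degree $d$ satisfies $\|g-f\|_{C^1(B)}\le\eta_0$ and $E_k(g,\tau)\le1$ with $\tau\ge\tau_0$, then $kd\ge e^{c\tau}$.*

*Proof.* Take $V$ from Lemma 2 with $\varepsilon$ small. Fix $t_1<t_2<2e/\pi$ with $t_1$ close to $2e/\pi$. Let $\bar\rho$ be the average of $\rho_{\tau t}$ over $t\in[t_1,t_2]$.

Suppose $\|\psi\|_\infty\le1$ and $\int\psi\Gamma_j=0$ for all $j<k$. By (1) and $E_k\le1$, the function $F(t)=\int\psi\rho_{\tau t}$ belongs to $\mathcal F_k$. By Theorem 8, $k$ is large when $\tau$ is. Lemma 9 therefore gives $|\int\psi\bar\rho|\le\frac12\operatorname{Vol}V$. By Hahn–Banach duality, some $p\in\operatorname{span}(\Gamma_0,\dots,\Gamma_{k-1})$ satisfies
$$\|p-\bar\rho\|_1\le\tfrac12\operatorname{Vol}V .$$
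This polynomial has degree at most $kd$, and $\|p\|_1\le2$.

For $t\ge t_1$, the set $\phi_{t_1\tau}V$ contains $\phi_{t\tau}V$, whose mass under $\rho_{t\tau}$ is $\operatorname{Vol}V$. Hence
$$\int_{\phi_{t_1\tau}V}|p|\ge\tfrac12\operatorname{Vol}V .$$
By (5), $kd\ge C^{-1}e^{(\lambda-\varepsilon)t_1\tau}$ in case (a), and $(kd)^n\ge C^{-1}e^{(\kappa-\varepsilon)t_1\tau}$ in case (b). ∎

### 5.3 The Size between a Source and a Sink

When orbits run from a repeller to an attractor, the constant can rise from $2e/\pi\approx1.73$ to 2.

**Theorem 11.** *Let $n=1$ and let $B$ be an interval. Suppose $f$ has exactly two zeros in $B$, both interior, with slopes $\lambda>0$ and $-\lambda$. For every $c<2\lambda$ there are $\eta_0,\tau_0>0$ such that the following holds. If a Bernstein model of degree $d$ satisfies $\|g-f\|_{C^1(B)}\le\eta_0$ and $E_k(g,\tau)\le1$ with $\tau\ge\tau_0$, then $d\ge e^{c\tau}$.*

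*Proof.* Fix a small $\varepsilon>0$. For small $\eta_0$, the model has a source and a sink with slopes $\lambda_+$ and $-\lambda_-$, where both $\lambda_\pm$ are close to $\lambda$. Let $x(s)$ be the connecting trajectory, started midway between the zeros of $f$. It is within $Ce^{-(\lambda-\varepsilon)|s|}$ of its limit as $s\to\pm\infty$.

**Tails of the trajectory.** The polynomial $g'$ is uniformly bounded on $B$. By the Bernstein–Walsh inequality [19], it is uniformly bounded on the complex disk of radius $1/(Cd)$ about the sink. Rescale this disk to the unit disk. The equation becomes $\dot y=q(y)$, with $q(y)=-\lambda_-y+O(y^2)$ uniformly. The coordinate
$$\zeta=y\exp\int_0^y\Big(-\frac{\lambda_-}{q(z)}-\frac1z\Big)dz$$
is conformal on a disk of uniform radius and satisfies $\dot\zeta=-\lambda_-\zeta$. The trajectory enters any fixed smaller disk by time
$$T=\frac{\log d}{\lambda-\varepsilon}+C.$$
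Expanding the inverse coordinate in its power series gives, for $s>T$,
$$x(s)=x(\infty)+\sum_{j\ge1}c_je^{-j\lambda_-(s-T)},\qquad |c_j|\le1. \tag{13}$$
The analogous expansion with $\lambda_+$ holds for $s<-T$. We may assume $T\le2\tau$, since otherwise the conclusion follows.

**Removing the slow terms.** Put $v=x'$ and $\Omega=(k!)^{1/k}/\tau$. Since $v(s)=J_s(x(0))v(0)$, identity (1) gives $v^{(k)}=\Gamma_k(x)v$. Hence $\|v^{(k)}\|_\infty\le\Omega^k\|v\|_\infty$. The Landau–Kolmogorov inequality [14] yields $\|v^{(j)}\|_\infty\le C\Omega^j$ for $j\le k$.

Let $N=\lceil\varepsilon k\rceil$ and $m=k-2N$, and define
$$F=\partial_s^m\prod_{i=1}^N\Big(1+\frac{\partial_s}{i\lambda_-}\Big)\Big(1-\frac{\partial_s}{i\lambda_+}\Big)v .$$
All asymptotics below are as $\tau\to\infty$. By Theorem 8, $k/\tau\to\infty$ as well. Since $\sum_{i\le k}\log(1+Ck/(\tau i))=o(k)$, we have
$$\|F\|_\infty\le\Omega^me^{o(k)}. \tag{14}$$

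In passing from $x$ to $F$, the terms of (13) with $j\le N$ are annihilated. A term with $j>N$ is multiplied by a factor of modulus at most
$$(Cj)^{k+1}/N!^2\le m!\,C^ke^{Cj}.$$
Here we used $(j/N)^{k+1}\le e^{(k+1)j/N}$ and $N\le m$. The other tail is treated in the same way. With $T'=T+\varepsilon\tau$, summation gives
$$|F(s)|\le m!\,C^ke^{-k(|s|-T)/C}\qquad(|s|\ge T'). \tag{15}$$

**Testing against a Chebyshev polynomial.** Let $p$ be the monic Chebyshev polynomial of degree $m$ on $[-T',T']$. All derivatives of $v$ decay exponentially, so integration by parts gives
$$\Big|\int pF\Big|=m!\,\Big|\int v\Big|\ge m!/C.$$
For $|s|\ge T'$ we have $|p(s)|\le(2|s|)^m\le(C(|s|-T))^m$. By (15), this range contributes $o(m!)$. On $[-T',T']$ we have $|p|\le2(T'/2)^m$. By (14),
$$m!\le(T'\Omega/2)^me^{o(k)}.$$

Take $m$-th roots and use $\Omega\sim k/(e\tau)$ and $m\sim(1-2\varepsilon)k$. This gives $T\ge(2-5\varepsilon-o(1))\tau$. The definition of $T$ completes the proof when $\varepsilon$ is small. ∎

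**Corollary 12.** *If $\operatorname{Inv}B$ is a nonempty finite union of attracting orbits in the interior of $B$, then*
$$\alpha(f,B)=\frac{2e}{\pi}\,\Lambda(f,B).$$
*Under the hypotheses of Theorem 11, $\alpha(f,B)=2\Lambda(f,B)$. In both cases, for every sufficiently small $\eta$, the least order in Problem 1 is $\Theta(\tau\log\tau)$.*

*Proof.* In the first case $\Lambda_+=0$, and $\Lambda$ is the largest rate of the orbits. In the second case $\Lambda=\lambda$. The upper bounds follow from Theorem 6 with $k=\lceil C\tau\log\tau\rceil$. The lower bounds are Theorems 8, 10 and 11. ∎

## 6 Case Studies

The rates in Definitions 2 and 3 are unchanged by smooth changes of coordinates, so they can be computed in the original state space.

**Stabilized systems.** Let $B$ be a compact neighborhood of an exponentially stable equilibrium, contained in its basin. Then $\alpha=\frac{2e}{\pi}\max_j|\operatorname{Re}\lambda_j|$, where the $\lambda_j$ are the eigenvalues of the linearization. The fastest stable mode sets the exponent, and the nonlinear terms do not affect it.

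**Van der Pol.** The benchmark $\ddot x=(1-x^2)\dot x-x$ of [1] has a repelling focus with exponent $\frac12$ and an attracting cycle whose rate is numerically $\lambda\approx1.059$ [20]. With this value, Proposition 3 shows that the remainder bounds of any fixed, sufficiently accurate Bernstein model are unbounded beyond $\tau\approx1.48$. Tuned models reach every horizon. On an annular neighborhood of the cycle that excludes the origin, $\alpha=2e\lambda/\pi\approx1.83$. On a box containing the cycle in its interior, $\alpha$ lies between that value and $2\lambda\approx2.12$.

**Lorenz.** At the classical parameters the divergence is $-41/3$, and there is a trapping ellipsoid. If $B$ contains it, Theorem 10 gives $(kd)^3\ge e^{23\tau}$ for all sufficiently accurate certified models and large $\tau$.

## 7 Discussion

The choice of model has a large effect on this form of uncertainty propagation. An arbitrarily small change replaces a divergent expansion by a tight certificate of nearly linear order in the horizon. The spatial resolution demanded by an attractor cannot be avoided, and Corollary 12 gives its exact exponential cost for stable systems. Algorithm 1 is applied after fitting, so it can follow any smooth regressor.

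**Limitations.** The certificates concern the model. Corollary 7 relates them to the true system only asymptotically. The constants depend on the system, dimension and accuracy, and we bound the size of the certificate rather than the running time of Algorithm 1. The lower bounds concern a single expansion with its remainder bounded over the cube. They do not cover the flowpipe restarts of [1] or other summation methods. For general systems with both expanding and contracting directions, the exact size exponent remains open.

## 8 Conclusion

Every smooth system has Bernstein approximations on compact sets whose Taylor certificates are tight for all events at a prescribed horizon. Order $\tau\log\tau$ and size exponent $2\Lambda$ always suffice, and neither can be improved in general. When attracting hyperbolic orbits in the interior of the set are its only invariant dynamics, the size exponent is exactly $2e\Lambda/\pi$.
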